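# Exact Delay-Independent Robustness Margin under Actuator Faults and Time-Invariant Lipschitz Uncertainty Acting on a Non-Decaying Mode

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a controllable linear plant made of a fully actuated actuator and a process. The actuator state is measured without delay and is driven by an unknown bounded fault. The process state is measured with a known, bounded, continuously varying delay. Both parts are perturbed by an unknown time-invariant nonlinearity with a known Lipschitz bound and with $\|\delta(x)\|\le\bar\delta\|x\|$. We determine how large $\bar\delta$ may be if stabilization must be possible for every delay bound, assuming that the uncertainty reaches a non-decaying mode of the process. The supremum is the largest $\gamma$ with $\gamma^2D_2D_2^T\preceq A_{21}A_{21}^T$, where $D_2$ and $A_{21}$ are the matrices through which the uncertainty and the actuator enter the process. Below this value, a sliding mode controller with a predictor identified on line gives global exponential stability at any prescribed rate. Above it, a sufficiently long constant delay prevents every causal controller from achieving uniform stability, even with exact measurements.

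## 1 Introduction

Predictor feedback compensates a delay by integrating a model over the interval that the sensor has not yet reported [1]. With a known model, arbitrarily long delays can be handled, including for globally Lipschitz strict-feedback systems [2]. Learned approximations of the predictor give semiglobal practical stability [3]. Model errors are harder to handle, because an unstable plant amplifies them over the whole prediction interval.

Pinto, Oliveira and Hsu [4] studied this difficulty when the actuator state is available at once and the process state arrives late. They combine a predictor, a super-twisting observer and sliding mode control (SMC) to reject actuator faults. Their stability condition bounds the uncertainty by a multiple of $1/\|e^{A_{22}\tau}D_2\|$, where $A_{22}$ is the process matrix and $\tau$ is the delay. If the uncertainty reaches an exponentially unstable mode, this bound vanishes exponentially with the delay. It leaves open whether the loss belongs to the design or to the plant.

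Known impossibility results concern other settings. Middleton and Miller [5] bound the delay uncertainty that linear time-invariant controllers can tolerate. Xie and Guo [6] found the exact Lipschitz uncertainty that arbitrary feedback can handle in a scalar discrete-time system. Limits were later obtained for higher orders [7] and for scalar sampled-data systems [8]. In [6–8] the controller receives one sample per step. A delayed continuous sensor eventually reveals the whole trajectory, so a controller can try to explore the nonlinearity at very high speed.

This paper determines when such exploration can succeed. For the plant of [4], with time-invariant Lipschitz uncertainty reaching a non-decaying process mode, the delay-independent margin over all causal controllers is

$$\delta_*=\max\{\gamma\ge0:\ \gamma^2D_2D_2^T\preceq A_{21}A_{21}^T\}.\tag{1}$$

It is positive exactly when $\operatorname{im}D_2\subset\operatorname{im}A_{21}$. This is the extended matching condition of adaptive control [9], which therefore turns out to be necessary here.

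The main part of the work is the impossibility result, Theorem 2. Above $\delta_*$, the uncertainty can make fast motions irreversible, so exploration takes time and creates new errors. For an oscillatory mode, the controller could still try to cancel these errors by repeating a motion at suitable phases, as in posicast control [10]. We show that no input achieves this cancellation for all nonlinearities.

Several tools are borrowed. Defining the unknown function progressively, ahead of the trajectory, is the method of [6,8]. We also use graph completions [11] and a dimension count familiar from embedding theory [12]. The controller draws on set-membership identification [13] and on the steering of triangular systems [14].

## 2 Problem Statement

Consider

$$\begin{aligned}
\dot x_1&=A_{11}x_1+A_{12}x_2+B_1(u+d)+D_1\delta(x),\\
\dot x_2&=A_{21}x_1+A_{22}x_2+D_2\delta(x),\\
y(t)&=x_2(t-\tau(t))+\eta(t),
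\end{aligned}\tag{2}$$

with actuator state $x_1$, process state $x_2\in\mathbb R^p$ and known matrices. Norms are Euclidean. The assumptions are as follows.

- **(A.1)** The state $x_1(t)$ is measured exactly at time $t$. The noise obeys $\|\eta(t)\|\le\bar\eta$, with $\bar\eta\ge0$ known.
- **(A.2)** The fault is measurable and $\|d(t)\|\le\alpha$, with $\alpha>0$ known.
- **(A.3)** The delay is continuous, lies in a known interval $[0,h]$, and its value is known at time $t$.
- **(A.4)** The matrix $B_1$ is invertible, $(A_{22},A_{21})$ is controllable, and $D_2\ne0$.
- **(A.5)** The unknown map $\delta$ is time invariant and $L$-Lipschitz, and $\|\delta(x)\|\le\bar\delta\|x\|$. The constants $L\ge\bar\delta>0$ are known.

Compared with [4], there is no bound on $\dot\tau$. On the other hand, (A.5) adds time invariance and a Lipschitz bound, which may be arbitrarily large.

An *initial history* is a continuous $x$ on $[-h,0]$ that satisfies the second equation of (2). Its size is $X_0=\max_{[-h,0]}\|x\|$. The *record* up to time $T$ consists of $x_1$ on $[-h,T]$ and $(u,y,\tau)$ on $[0,T]$.

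A *causal controller* is any rule that accepts certain records, together with their initial parts. A *closed-loop trajectory* is a solution of (2) whose records are all accepted. We require that every initial history, and every closed-loop trajectory on a compact interval, can be continued for all time under any admissible continuation of $d,\tau,\eta$. This definition covers nonlinear, adaptive and time-varying laws, and discontinuous laws with Filippov solutions.

For $\bar\eta=0$, a controller is *uniformly stabilizing* if for each $r'>0$ there is $r>0$ such that $X_0\le r$ implies $\sup_t\|x(t)\|\le r'$, for all admissible $\delta,d,\tau$ and all closed-loop trajectories. The *delay-independent margin* is the supremum of those $\bar\delta$ for which, with $L=\bar\delta$, such a controller exists for every $h$. It is zero if there are none. The controller may depend on $h$.

Definition (1) gives $\delta_*=0$ if $\operatorname{im}D_2\not\subset\operatorname{im}A_{21}$. Otherwise,

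$$D_2=A_{21}M,\qquad M=A_{21}^\dagger D_2,\qquad \delta_*=1/\|M\|.\tag{3}$$

Indeed, multiplying the inequality in (1) by $A_{21}^\dagger$ and its transpose gives $\gamma\|M\|\le1$, while $D_2D_2^T\preceq\|M\|^2A_{21}A_{21}^T$.

## 3 Predictor and Nonlinear Identifier

In Sections 3 and 4 we assume $\bar\delta<\delta_*$. For now, $v=x_1$ is treated as the input of the process $z=x_2$. Write $\dot z=F(x)$, and let $\mathcal F$ be the set of maps $F$ allowed by (A.5). They vanish at zero and have a common Lipschitz constant $\Lambda$. The set $\mathcal F$ is invariant under $F\mapsto F(r\,\cdot)/r$ for $r>0$.

### 3.1 Triangular Form and Reference Paths

Let $V_0=\{0\}$ and $V_i=\operatorname{im}[A_{21},\dots,A_{22}^{i-1}A_{21}]$. Let $\nu$ be the first index with $V_\nu=\mathbb R^p$. Denote by $z_j$ the orthogonal component of $z$ in $V_{\nu+1-j}\ominus V_{\nu-j}$, and put $z_{\nu+1}=v$. The blocks $F_1,\dots,F_\nu$ have two properties.

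- **(F1)** $F_j$ depends only on $z_1,\dots,z_{j+1}$.
- **(F2)** For any $z_1,\dots,z_j$ and $w$, the equation $F_j=w$ has a solution with $\|z_{j+1}\|\le C_F(\|w\|+\|(z_1,\dots,z_j)\|)$, where $C_F$ is independent of $F$.

For $j<\nu$, these are the properties of the controllability staircase form, since $\operatorname{im}D_2\subset V_1$. For $j=\nu$, by (3) it suffices to solve $v=w'-M\delta(x)$, where $w'$ is linear in $(w,z)$. The right side maps the ball of radius $(\|w'\|+\|z\|)/(1-\bar\delta\|M\|)$ into itself. Brouwer's theorem gives (F2).

Let $W_k=\{x:z_1=\dots=z_{k-1}=0\}$, and let $W_k(R)$ be its closed ball of radius $R$ about zero. Thus $W_1$ is the whole state space and $W_{\nu+2}=\{0\}$.

**Lemma 1.** *Fix $k\le\nu+1$, numbers $R,\Delta,\epsilon>0$ and an integer $N\ge1$. There is $Q$ such that, for all $\hat F\in\mathcal F$ and $P_0,\dots,P_N\in W_k(R)$, some polygonal path $\xi:[0,\Delta]\to W_k$ satisfies*

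$$\xi(i\Delta/N)=P_i,\qquad\|\xi_k\|\le R,\qquad\|\xi\|,\|\dot\xi\|\le Q,\qquad\sum_{j=k}^{\nu}\int_0^\Delta\|\hat F_j(\xi)-\dot\xi_j\|\,dt\le\epsilon.$$

*Proof.* Obtain $\xi_k$ by linear interpolation. Suppose that $(\xi_1,\dots,\xi_j)$ is affine on the cells of a uniform grid containing the interpolation times, with size and slope at most $Q_j$. Refine the grid to mesh $\theta$.

On each cell, use (F2) at the left endpoint to solve $\hat F_j=\dot\xi_j$. The solution has norm at most $2C_FQ_j$. Give $\xi_{j+1}$ this value, except on two end pieces of length $\theta/n$. At the nodes assign the prescribed value, or zero if none is prescribed, and interpolate linearly on the end pieces.

The defect $\|\hat F_j(\xi)-\dot\xi_j\|$ is at most $\Lambda Q_j\theta$ off the end pieces. On them it is bounded independently of $\theta$ and $n$, and their total length is $2\Delta/n$. Its integral is thus below $\epsilon/\nu$ for small $\theta$ and a large integer $n$. The new grid and bounds do not depend on $\hat F$ or on the points. By (F1), later blocks do not change this defect, and induction completes the proof. ∎

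### 3.2 Nonlinear Identifier

A fast scan of $W_k$ requires large excursions along $W_{k+1}$. It can be done in open loop once $F$ is known on $W_{k+1}$ up to a bounded error. Put $H=h+1$ and $\mu=e^{\Lambda H}$.

**Lemma 2.** *Fix $k\le\nu+1$, $\rho,E\ge0$, $R>0$ and $0<\epsilon\le1$. There are $Q,\eta_0>0$ such that each $\hat F\in\mathcal F$ determines*

- *a Lipschitz input $v$ with $\|v\|,\|\dot v\|\le Q$, vanishing at $0$ and on $[1,H]$;*
- *a rule that selects $\hat F^+\in\mathcal F$ from finitely many samples of $z$ on $[0,1]$, each with error at most $\eta_0$.*

*If $\|z(0)\|\le\rho$ and $\|F-\hat F\|\le E$ on $W_{k+1}(Q)$, then $\|z\|\le\mu(\rho+1)$ on $[1,H]$ and $\|F-\hat F^+\|\le\epsilon$ on $x(0)+W_k(R)$.*

*Proof.* Set $\epsilon'=\epsilon/(3+6\Lambda)$. Let $P_1,\dots,P_{N-1}$ be an $\epsilon'$-net of $W_k(R)$, and let $P_0=P_N=0$. Choose $\Delta\le1$ with

$$e^\Lambda\Delta(\Lambda\rho+E+3\Lambda R)\le\epsilon'/2.$$

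Take $Q$ and $\xi$ from Lemma 1, with tolerance $e^{-\Lambda}\epsilon'/2$. Apply $v=\xi_{\nu+1}$ on $[0,\Delta]$, and zero afterwards.

The path $\xi$ stays within distance $R$ of $W_{k+1}(Q)$, so $\|F(\xi)-\hat F(\xi)\|\le E+2\Lambda R$. By (F1), the blocks $j<k$ of $\hat F(\xi)$ have joint norm at most $\Lambda R$. Hence $e=z-z(0)-(\xi_1,\dots,\xi_\nu)$ obeys

$$\|\dot e\|\le\Lambda\|e\|+\Lambda\rho+E+3\Lambda R+\sum_{j\ge k}\|\hat F_j(\xi)-\dot\xi_j\|.$$

Gronwall's inequality gives $\|e\|\le\epsilon'$ on $[0,\Delta]$. In particular $\|z(\Delta)\|\le\rho+1$, which proves the state bound.

On $[0,\Delta]$ we have $\|x\|\le Q':=Q+\rho+1$ and $\|\dot x\|\le Q+\Lambda Q'$. Let $\tilde x^i$ be the measured state at $t_i=i\Delta/N$, for $0<i<N$. Let $q_i$ be the measured difference quotient of $z$ over $[t_i,t_i+\theta]$, where $\theta\le\Delta/N$. Then

$$\|q_i-F(\tilde x^i)\|\le\Lambda(Q+\Lambda Q')\theta+2\eta_0/\theta+\Lambda\eta_0.$$

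Choose $\theta$, and then $\eta_0\le\epsilon'$, so that this is at most $\epsilon'$.

By the Arzelà–Ascoli theorem, some finite list in $\mathcal F$ approximates every member within $\epsilon'$ on $W_1(Q'+1)$. Let $\hat F^+$ be the first entry with $\|\hat F^+(\tilde x^i)-q_i\|\le2\epsilon'$ for all $i$. Under the hypotheses such an entry exists; if none does, keep $\hat F$.

Then $\|F-\hat F^+\|\le3\epsilon'$ at each $\tilde x^i$. Every point of $x(0)+W_k(R)$ is within $3\epsilon'$ of some $\tilde x^i$, so the error there is at most $(3+6\Lambda)\epsilon'=\epsilon$. ∎

### 3.3 Identifier-Predictor Combination

Let $T=(\nu+3)H$.

**Lemma 3.** *For each $\vartheta\in(0,1]$ there are $C,\eta_0>0$ and a rule for $v$ on $[0,T]$ with the following properties. The value $v(t)$ depends only on the given $v(0)$ and on samples of $z$ in $[0,t-h]$, with errors at most $\eta_0$. For every $F\in\mathcal F$ and $\|x(0)\|\le1$,*

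$$\|x\|,\|\dot v\|\le C\ \text{ on }[0,T],\qquad\|x\|\le\vartheta\ \text{ on }[T-h,T].$$

*Proof.* Divide $[0,T]$ into slots of length $H$. In the first, move $v$ linearly to zero in unit time. In the next $\nu+1$ slots, apply Lemma 2 with $k=\nu+1,\dots,1$. Start from the nominal model, and pass each selected model to the next scan. The last slot is used for steering. The samples of a scan are at least $h$ old when its slot ends.

Define, in the order of execution,

$$\rho_{\nu+1}=2\mu,\qquad\rho_{k-1}=\mu(\rho_k+1),\qquad E_{\nu+2}=0,\qquad E_k=1+2\Lambda\rho_k.$$

These numbers do not depend on the scan radii, which can therefore be chosen in the reverse order. Set $\epsilon=\vartheta/(\mu^2(h+3))$. Take $Q_0\ge\rho_0$ from Lemma 1 with $k=N=\Delta=1$, $R=\rho_0+1$ and tolerance $\epsilon$.

Scan $k$ uses $\rho=\rho_k$ and $E=E_{k+1}$, and its constant $Q$ is called $Q_k$. For $k=1$ its radius is $Q_0+\rho_1$ and its accuracy is $\epsilon$. For $k\ge2$ its radius is $Q_{k-1}$ and its accuracy is $1$. Let $\eta_0\le\epsilon$ be small enough for all scans.

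After the first slot, $\|z\|\le2\mu$. The model hypothesis of the first scan is trivial because $W_{\nu+2}=\{0\}$. Scan $k\ge2$ leaves $\|z\|\le\rho_{k-1}$ and a model error of at most $E_k$ on $W_k(Q_{k-1})$, as the next scan requires. The final model $\hat F$ thus has error at most $\epsilon$ on $W_1(Q_0)$.

At $t_s=T-H$, integrate $\hat F$ with $v=0$ over $[t_s-h,t_s]$, starting from the sample of $z(t_s-h)$. The prediction $\hat z$ satisfies

$$\|z(t_s)-\hat z\|\le e^{\Lambda h}(1+h)\epsilon\le1.$$

Use Lemma 1 to join the state with $z=\hat z$, $v=0$ to the origin in unit time. Apply its input, followed by zero. Gronwall's inequality gives $\|z(t_s+1)\|\le\mu(h+3)\epsilon$, and hence $\|x\|\le\vartheta$ on $[T-h,T]$. The uniform bounds on $v$ and $\dot v$ give $C$. ∎

## 4 Sliding Mode Control

### 4.1 Control Law

By continuity of the delay, each $t'\ge0$ equals $t-\tau(t)$ for some $t\in[t',t'+h]$. The samples required by Lemma 3 are therefore available on time.

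At $t_j=jT$ compute

$$r_j=e^{\Lambda h}\Big(\|y(t_j)\|+\bar\eta+\max_{[t_j-h,t_j]}\|x_1\|\Big)+\bar\eta/\eta_0.$$

Gronwall's inequality gives $\|x(t_j)\|\le r_j$. On $[t_j,t_{j+1}]$, run the rule of Lemma 3 on the data divided by $r_j$, and multiply its output by $r_j$. This yields a reference $v$ with $v(t_j)=x_1(t_j)$. If $r_j=0$, take $v=0$.

With the sliding variable $s=x_1-v$, apply

$$u=B_1^{-1}\Big(\dot v-\varrho_j\frac{s}{\|s\|}\Big),\qquad\varrho_j=\|B_1\|\alpha+\Lambda_1Cr_j+1,\tag{4}$$

where $\Lambda_1=\|[A_{11}\ A_{12}]\|+\bar\delta\|D_1\|$. At $s=0$, the unit vector is replaced by the closed unit ball, in the Filippov sense.

### 4.2 Stability Analysis

**Theorem 1.** *Assume (A.1)–(A.5) and $\bar\delta<\delta_*$, with $L$ and $h$ arbitrary. Given $\sigma>0$, use (4) with $\vartheta=\frac12e^{-\Lambda h-\sigma T}$. Then $s\equiv0$, and*

$$\|x(t)\|\le C'(e^{-\sigma t}X_0+\bar\eta),\qquad t\ge0,$$

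*where $C'$ depends only on the matrices and on $\bar\delta,L,h,\sigma$.*

*Proof.* We have $s(t_j)=0$ and, for $s\ne0$,

$$\frac{d}{dt}\|s\|\le\|B_1\|\alpha+\Lambda_1\|x\|-\varrho_j.$$

As long as $s=0$, Lemma 3 and scale invariance give $\|x\|\le Cr_j$. The right side is then at most $-1$, and it stays negative for a short time by continuity. Hence $s$ cannot leave zero. The same bound shows that the motion with $x_1=v$ is a Filippov solution.

Let $X_j=\max_{[t_j-h,t_j]}\|x\|$. Then $r_j\le2e^{\Lambda h}X_j+c\bar\eta$, with $c=2e^{\Lambda h}+1/\eta_0$. By Lemma 3,

$$X_{j+1}\le\vartheta r_j\le e^{-\sigma T}X_j+c\bar\eta.$$

Iterating and using $\|x\|\le Cr_j$ within each cycle proves the estimate. ∎

The fault can also be reconstructed if $\bar\eta=0$ and $d$ has a known Lipschitz constant. The signal $B_1^{-1}x_1-\int_0^tu$ has derivative

$$d+B_1^{-1}(A_{11}x_1+A_{12}x_2+D_1\delta(x)).$$

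This derivative has a known Lipschitz constant, because $r_j\le r_0$. The super-twisting differentiator recovers any such derivative exactly in finite time [15]. Its output thus approaches $d$ at the rate $\sigma$.

Time invariance cannot be dropped from Theorem 1. Take $\dot x_1=u$ and $\dot x_2=x_1+\theta(t)x_2$, with $\theta(t)\in\{0,\bar\delta\}$, so that $\delta_*=1$. Let the delay be constant, with $\gamma=(e^{\bar\delta h/2}-1)/2>1$.

Suppose that two trajectories coincide up to $t_0$, share $x_1$ up to $t_0+h$, and differ by $e\ne0$ at $t_0+h/2$. Continue each with both values of $\theta$ on $[t_0+h/2,t_0+h]$, which leaves the records unchanged. The two resulting gaps differ by $2\gamma e$, so one has size at least $\gamma|e|$. That pair can share $x_1$ up to $t_0+3h/2$. Iteration from $t_0=-h/2$ excludes uniform stability.

## 5 Limits of Causal Feedback

We now take $\bar\delta>\delta_*$ and $\eta=0$, and we add one assumption.

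- **(A.6)** $e^{A_{22}t}D_2$ does not tend to zero as $t\to\infty$.

The auxiliary symbols of Sections 3 and 4 are released, except for $z=x_2$.

### 5.1 A Family of Uncertainties

Fix $\gamma\in(\delta_*,\bar\delta)$. By (1), some unit vector $\ell$ satisfies $\gamma\|D_2^T\ell\|>\|A_{21}^T\ell\|$. Put $w=D_2^T\ell/\|D_2^T\ell\|$. There is then $c_1>0$ such that, for all $x_1$,

$$g:=A_{21}x_1+\gamma\|x_1\|D_2w\quad\text{satisfies}\quad\|g\|\le c_1\ell^Tg.\tag{5}$$

By (A.6), there is a unit vector $w'$ such that $e^{A_{22}t}b\not\to0$ for $b=D_2w'$. Let $\mathcal R$ be the reachable subspace of $(A_{22},b)$. It carries an eigenvalue with nonnegative real part.

On $\mathcal R$, single-input pole placement is an affine bijection between gains and monic characteristic polynomials. We may therefore choose $k$, with $\|k\|<\bar\delta-\gamma$, so that $A=A_{22}+bk^T$ has the following spectrum on $\mathcal R$:

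- all eigenvalues are simple, and none is on the imaginary axis;
- one eigenvalue $\lambda$ has real part $a>0$;
- all eigenvalues other than $\lambda,\bar\lambda$ have real part below some $\beta\in(0,a)$.

Let $q$ be the complex linear functional on $\mathcal R$ with $qA=\lambda q$ and $qb=1$. We use the uncertainties

$$\delta(x)=\gamma\|x_1\|w+(k^Tz+\phi(z))w',\tag{6}$$

where $\phi$ is smooth, $\phi(0)=0$ and $\|\nabla\phi\|\le\varepsilon\le\min\{1,\bar\delta-\gamma-\|k\|\}$. They are $\bar\delta$-Lipschitz and vanish at zero, so they satisfy (A.5). The process becomes

$$\dot z=Az+b\phi(z)+g(t).\tag{7}$$

By (5), $\|\dot z\|\le c_1\ell^T\dot z+c_2\|z\|$, with $c_2=(c_1+1)(\|A\|+\|b\|)$. Consequently, for every input,

$$\int_{t'}^{t''}\|\dot z\|\,dt\le c_1(\|z(t')\|+\|z(t'')\|)+c_2\int_{t'}^{t''}\|z\|\,dt.\tag{8}$$

This length bound rules out fast scans. Set

$$K=2c_1+4,\quad T_0=\max\{1,2a^{-1}\ln K\},\quad T_1=T_0+1,\quad U=\{z:1<\|z\|<K^5\}.$$

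If $\lambda$ is not real, we reduce $\varepsilon$ using two linear facts.

First, write $\|f\|_\beta=\int_0^\infty e^{-\beta t}\|f(t)\|dt$. If $f$ is real and bounded, $\dot e=Ae+bf$ and $e(0)=0$, then

$$\int_0^\infty e^{-\lambda t}f\,dt=0\quad\Longrightarrow\quad\|e\|_\beta\le C_0\|f\|_\beta.\tag{9}$$

Indeed, in this case $qe(t)=-\int_t^\infty e^{\lambda(t-r)}f(r)dr$, and the modes other than $\lambda,\bar\lambda$ are estimated forward in time. We require $\varepsilon C_0\le\frac15e^{-aT_1}$.

Second, $q$ is injective on the real plane $\operatorname{span}\{b,Ab\}$, since $qb=1$ and $qAb=\lambda$. Let $V_u$ and $V_s$ be positive definite Lyapunov forms of the unstable and stable components in $\mathcal R$, increasing and decreasing respectively. Subtract a small positive multiple of $V_s$ from $V_u$. The resulting form $V$ is positive definite on this plane. For small $\varepsilon$, there is $c>0$ such that

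$$\dot V(e)\ge c\|e\|^2\quad\text{along }\dot e=(A+bG(t))e\text{ in }\mathcal R,\tag{10}$$

for every measurable row vector $G$ with $\|G\|\le\varepsilon$.

With $\varepsilon$ now fixed, let $\Psi=\{\psi\in C_c^\infty(U):\sup\|\nabla\psi\|<\varepsilon\}$.

### 5.2 Separation of Trajectories

Limits of trajectories may move while time stands still. We therefore consider Lipschitz curves $s\mapsto(t(s),z(s))$, $s\ge0$, where $t$ is nondecreasing, $t(0)=0$ and $t(s)\to\infty$. The symbol $dt$ denotes the measure $t'(s)ds$.

For $\psi\in\Psi$, define $z_\psi=z+e_\psi$ by

$$e_\psi(s)=\int_0^s[Ae_\psi+b\psi(z_\psi)]\,dt,\qquad\text{and put}\qquad\Theta(\psi)=\int_0^\infty e^{-\lambda t}\psi(z_\psi)\,dt.\tag{11}$$

All but countably many times correspond to a single $s$, so the equation for $e_\psi$ can also be read in real time. If $\Theta(\psi)\ne0$, then $qe_\psi$ is unbounded.

**Lemma 4.** *If $\{s:t(s)\le T_1,\ z(s)\in U\}$ has positive $dt$-measure, then $\Theta(\psi)\ne0$ for some $\psi\in\Psi$.*

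*Proof.* Let $S_0=\max\{s:t(s)\le T_1\}$. Take $\psi\ge0$ in $\Psi$ with $\int_0^{S_0}\psi(z)dt>0$.

If $\lambda$ is real, this $\psi$ works. Otherwise $\psi(z_\psi)$ would vanish $dt$-almost everywhere, giving $z_\psi=z$ and a contradiction.

Suppose now that $\lambda$ is not real. We shall perturb the curve until some region is visited essentially during only one short time interval.

*Step 1: a piece that is initially visited once.* Scale $\psi$ down so that $z_\psi(s)\in U$ whenever $s\le S_0$ and $\psi(z(s))>0$. Suppose that both $z'$ and $z_\psi'$ vanish $dt$-almost everywhere on this set. Then $Ae_\psi+b\psi(z_\psi)=0$ there, so $\psi(z)\le C\|e_\psi\|$ holds $dt$-almost everywhere on $[0,S_0]$. Gronwall's inequality gives $e_\psi=0$ and hence $\int_0^{S_0}\psi(z)dt=0$, which is false.

Thus one of the curves $z,z_\psi$, call it $z^0$, has a coordinate with nonzero derivative on a subset of $[0,S_0]$ of positive $dt$-measure where $z^0\in U$. We use two consequences of the area formula [16]. A real Lipschitz function on a compact interval takes almost every value finitely often. Its derivative vanishes almost everywhere on the preimage of a null set.

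Let $\mathcal G_n$ be the set of $s\le S_0$ such that $z^0(s)\in U$ and distinct preimages of $z^0(s)$ in $[0,S_0]$ are at least $1/n$ apart. This set is Borel, and by the two facts above it has positive $dt$-measure for some $n$.

Let $s_*$ be its essential infimum with respect to $dt$, and put $S_1=\min\{S_0,s_*+1/(2n)\}$. Choose a compact set $E\subset\mathcal G_n\cap[s_*,S_1]$ of positive measure. Then $z^0$ is injective on $E$. All other preimages of $z^0(E)$ in $[0,S_1]$ lie in the null set $\mathcal G_n\cap[0,s_*)$.

*Step 2: four test functions.* Choose $s_1,\dots,s_4$ in the support of $dt|_E$ whose times satisfy

$$t_1<t_2<t_3<t_4<t_*:=t(S_1).$$

Since that support corresponds to a set of times of positive measure, $t_4-t_1$ can be made as small as Step 3 requires. Take open balls $B_i$ about $z^0(s_i)$, with disjoint closures contained in $U$. For small $\kappa>0$, the windows $I_i=\{s:|t(s)-t_i|\le\kappa\}$ are disjoint subsets of $[0,S_1)$.

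For $S\ge S_1$, say that $P(S)$ holds if there are $\psi\in\Psi$ and $\chi_i\in C_c^\infty(B_i)$, with values in $[0,1]$, such that for $i=1,\dots,4$,

$$m_i:=\int_{I_i}\chi_i(z_\psi)dt>m,\qquad\int_{[0,S_1]\setminus I_i}\chi_i(z_\psi)dt<\kappa m,\qquad\int_{S_1}^S\chi_i(z_\psi)dt<\kappa'm.\tag{12}$$

For every small $\kappa$, there is $m>0$ such that $P(S_1)$ holds for all $\kappa'>0$. To see this, let $E_i\subset I_i$ be a small compact neighborhood of $s_i$ in $E$, and take $m<\min_i dt(E_i)$. Let $\chi_i$ equal one on $z^0(E_i)$. By Step 1, the middle integral tends to zero as the support shrinks to that set.

The constants are chosen in the following order: the times $t_i$, then $\kappa$, then $m$, then $T>t_*$ with $e^{-\beta T}/\beta\le\kappa m$, and finally $\kappa'\le\kappa$. Fix $S_T$ with $t(S_T)=T$.

*Step 3: two independent displacements.* Assume (12) with $S\le S_T$. Given $i$, there are indices $j<l$ on the same side of $i$. For a unit vector $\omega\in\mathbb R^2$, consider the variational equation

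$$\dot e=(A+bG)e+b\Big(\omega_1\frac{\chi_j(z_\psi)}{m_j}+\omega_2\frac{\chi_l(z_\psi)}{m_l}\Big),\qquad e(0)=0,$$

where $G=\nabla\psi(z_\psi)^T$. We claim that

$$e(s')\ne e(s)\qquad\text{for all }s\in I_i,\ s'\in[S_1,S].\tag{13}$$

Let $\bar e$ be the real-time response to impulses $\omega_1b$ at $t_j$ and $\omega_2b$ at $t_l$. Put $\theta=t_l-t_j$. Just after $t_l$,

$$\bar e=[\omega_1(1+O(\theta))+\omega_2]\,b+\theta\omega_1[Ab+O(\theta)],$$

where the first bracket is a scalar and the estimates are uniform in $G$. Since $V$ is positive definite on $\operatorname{span}\{b,Ab\}$, we get $V(\bar e)\ge c'\theta^2$, provided $t_4-t_1$ is small. By (10), $V(\bar e)$ then increases at a rate of at least $c''\theta^2$.

If $i<j$, then $\bar e(t_i)=0$. If $i>l$, then $V(\bar e)$ increases at that rate on $[t_i,t_*]$. In both cases,

$$V(\bar e(t_*))-V(\bar e(t_i))\ge3\gamma_0,$$

where $\gamma_0>0$ does not depend on $G,\omega,\kappa,m,T$.

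By (12), $e$ differs from $\bar e(t_i)$ by $O(\kappa)$ on $I_i$, and from $\bar e(t_*)$ by $O(\kappa)$ at $S_1$. These estimates involve only the interval $[0,T_1]$. For small $\kappa$ we obtain $V(e(S_1))\ge V(e(s))+2\gamma_0$ on $I_i$.

After $S_1$, free motion does not decrease $V$, and the forcing has integral at most $2\kappa'$ in absolute value. For $\kappa'$ small in terms of $T$ and $\gamma_0$, it lowers $V$ by less than $\gamma_0$. This proves (13).

*Step 4: extension of the horizon.* The curves $z_\psi$, $\psi\in\Psi$, have a common Lipschitz constant $C$ on $[0,S_T]$. Hence there is $\Delta>0$ such that an arc of parameter length $\Delta$ meets at most one of the closed balls $\bar B_i$.

Assume $P(S)$, and put $S'=\min\{S+\Delta,S_T\}$. Choose $i$ so that $z_\psi([S,S'])$ avoids the other three closed balls, and choose $j,l$ as in Step 3. Since $\chi_j$ and $\chi_l$ vanish on this arc, the proof of (13) applies up to $S'$.

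For $\zeta\in\mathbb R^2$, let $z^\zeta$ be the curve associated with $\psi+\zeta_1\chi_j/m_j+\zeta_2\chi_l/m_l$. Put $Y(\zeta,s,s')=z^\zeta(s')-z^\zeta(s)$. The derivative $\partial_\zeta Y$ is jointly continuous. By (13), it is injective at $\zeta=0$ for all $(s,s')$ in the compact set $I_i\times[S,S']$. On a small disc about zero, therefore,

$$\|Y(\zeta,s,s')-Y(\tilde\zeta,s,s')\|\ge\gamma_1\|\zeta-\tilde\zeta\|,\qquad\gamma_1>0.$$

Fix $s\in I_i$. If $Y(\zeta,s,s')=Y(\tilde\zeta,s,\tilde s')=0$, then $\gamma_1\|\zeta-\tilde\zeta\|\le C|s'-\tilde s'|$. The parameters for which $z^\zeta(s)\in z^\zeta([S,S'])$ thus form a Lipschitz image of a subset of an interval. This set has zero area.

By Fubini's theorem, there are arbitrarily small $\zeta$ such that $z^\zeta(s)\notin z^\zeta([S,S'])$ for $dt$-almost every $s\in I_i$. Choose one so small that the perturbed function is in $\Psi$, (12) persists, and the arc still avoids the other three balls.

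Multiply $\chi_i$ by a smooth cutoff that vanishes on the compact set $z^\zeta([S,S'])$ and equals one outside a small neighborhood of it. By dominated convergence, the first inequality in (12) survives. The other two integrals do not increase, and $[S,S']$ contributes nothing. Thus $P(S')$ holds, and finitely many repetitions give $P(S_T)$.

*Step 5: cancellation fails.* Take $\psi,\chi_1$ from $P(S_T)$, and put $f_0=\chi_1(z_\psi)$. By (12) and the choice of $T$,

$$\|f_0\|_\beta\le m_1(1+3\kappa),\qquad\Big|\int e^{-\lambda t}f_0\,dt\Big|\ge m_1\big(e^{-aT_1}-(|\lambda|+3)\kappa\big).$$

We also require $\kappa$ to be so small that these bounds imply

$$\Big|\int e^{-\lambda t}f_0\,dt\Big|\ge\tfrac12e^{-aT_1}\|f_0\|_\beta>0.\tag{14}$$

Choose $\theta>0$ with $\tilde\psi=\psi+\theta\chi_1\in\Psi$. The difference $e=z_{\tilde\psi}-z_\psi$ solves $\dot e=Ae+bf$, where

$$f=\tilde\psi(z_{\tilde\psi})-\psi(z_\psi),\qquad|f-\theta f_0|\le\varepsilon\|e\|.$$

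If $\Theta(\tilde\psi)=\Theta(\psi)$, then $\int e^{-\lambda t}f\,dt=0$, and (9) yields

$$\theta\Big|\int e^{-\lambda t}f_0\,dt\Big|\le\|f-\theta f_0\|_\beta\le\frac{\varepsilon C_0}{1-\varepsilon C_0}\,\theta\|f_0\|_\beta\le\tfrac14e^{-aT_1}\theta\|f_0\|_\beta.$$

This contradicts (14). Hence one of $\Theta(\psi),\Theta(\tilde\psi)$ is nonzero. ∎

The length bound now makes this conclusion uniform over all inputs.

**Lemma 5.** *There is $N\ge T_1$ with the following property. Let $\phi$ be as in (6) and vanish for $\|z\|\ge1/N$. Let $z$ solve (7) on $[0,h]$, $h\ge N$, for some continuous $x_1$, with*

$$\|z(0)\|=1,\qquad\max_{[0,T_0]}\|z\|\ge K,\qquad\|z(t)\|\le K^{2+t/T_0}.\tag{15}$$

*Then, for some $\psi\in\Psi$, the solution $\tilde z$ with $\phi+\psi$, the same input and the same initial state satisfies $|q(\tilde z-z)(h)|\ge e^{a(h-N)}$.*

*Proof.* The difference $e=\tilde z-z$ lies in $\mathcal R$ and satisfies $|q\dot e-\lambda qe|\le K^5+2$. Put $\Xi=1+(K^5+2)/a$. If $|qe(t')|\ge\Xi$, then $|qe(t)|\ge e^{a(t-t')}$ for $t\ge t'$. It suffices to reach $\Xi$ by time $N$.

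Suppose that no $N$ works. For every large integer $n$, there are then $\phi_n,z_n$ satisfying the hypotheses with $N=n$, such that $|qe|<\Xi$ on $[0,n]$ for all $\psi\in\Psi$.

Each $z_n$ spends a definite time in $U$. Indeed, $\|z_n\|\le K^4$ on $[0,T_1]$, and $\|z_n(t')\|=K$ for some $t'\le T_0$. Put $\theta=\min\{1,1/(c_2K^4)\}$. Suppose that $\|z_n\|\le2$ at two times within $\theta$ of $t'$, one on each side. Then (8) gives $2(K-2)\le4c_1+2$, contrary to the choice of $K$. Since $\|z_n(0)\|=1$, it follows that $2\le\|z_n\|\le K^4$ on a subinterval of $[0,T_1]$ of length $\theta$.

Reparametrize by $s=t+\int_0^t\|\dot z_n\|$. The functions $t_n(s)$ and $z_n(s)$ are 1-Lipschitz, so a subsequence converges locally uniformly to a curve $(t,z)$. By (8) and (15), the lengths on each bounded time interval are bounded uniformly in $n$. Hence $t(s)\to\infty$. Along a further subsequence, the parameter endpoints of the intervals just found converge. The limit curve therefore satisfies the hypothesis of Lemma 4.

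Choose $\psi$ and $s$ with $|qe_\psi(s)|>\Xi$. For this $\psi$, the differences satisfy

$$e_n(s)=\int_0^s\big[Ae_n+b\psi(z_n+e_n)+b(\phi_n(z_n+e_n)-\phi_n(z_n))\big]\,dt_n.$$

They are locally bounded and equi-Lipschitz. Moreover, $|\phi_n|\le1/n$ and $t_n'\to t'$ weak-* on bounded intervals. Every locally uniform limit thus solves (11), so $e_n\to e_\psi$ by uniqueness. For large $n$ this gives $|qe_n(s)|>\Xi$ with $t_n(s)\le n$, a contradiction. ∎

### 5.3 Instability Analysis

**Theorem 2.** *Assume (A.1)–(A.6), $\bar\eta=0$ and $\bar\delta>\delta_*$. There is $h_*$ such that, for each constant delay $\tau\equiv h\ge h_*$, some $c>0$ has the following property. For every causal controller and every $r>0$, there are an admissible uncertainty, an admissible fault and a closed-loop trajectory with*

$$X_0\le r,\qquad\sup_{t\ge0}\|x_2(t)\|\ge c\alpha.$$

*If $A_{12}=0$ and $D_1=0$, then one admissible uncertainty produces an unbounded closed-loop trajectory with $X_0\le r$ and $d\equiv0$.*

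*Proof.* Fix an integer $J$ with $K^J\ge NK^5$. Choose $h_*\ge N$ so that, for all $h\ge h_*$,

$$e^{a(h-N)}>\|q\|(K^2+K^{J+1})e^{ah/2}.\tag{16}$$

For a trajectory on $[-h,\infty)$, let $t_R$ be the first time at which $\|z\|=R$. Call a closed-loop trajectory with uncertainty (6) and $z(-h)=0$ an *$R$-crossing* if

- $t_{KR}$ is finite and $t_{KR}-t_R\le T_0$;
- $\phi$ vanishes for $\|z\|\ge R/N$;
- $\sup\|d\|\le\min\{\alpha,c_3R\}$.

The constant $c_3>0$ is fixed below. It does not depend on the controller or on $r$.

*A first crossing.* Take $\phi=0$, $d=0$ and $z(-h)=0$. Let the history of $x_1$ be small, zero on $[-h,-1]$, and not identically zero. Then $g$ is not identically zero, so neither is $z$. With $KR=\max_{[-h,0]}\|z\|$, any closed-loop continuation is an $R$-crossing.

All trajectories constructed below keep this history of $x_1$ and have $z(-h)=0$. By Gronwall's inequality, they all satisfy $X_0\le r$ if that history is small enough.

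*From one crossing to the next.* Consider an $R$-crossing with $2c_3R\le\alpha$, and put $t_0=t_R\ge-1$. We construct a $K^jR$-crossing for some $j\ge1$.

If the given trajectory is already one, there is nothing to do. Otherwise, each later multiplication of the radius by $K$ takes more than $T_0$. Hence

$$\|z(t_0+t)\|\le K^{2+t/T_0}R\le K^2e^{at/2}R.$$

After shifting time and dividing the state by $R$, Lemma 5 applies. It gives $\tilde\phi=\phi+R\psi(\cdot/R)$. The two supports are disjoint, so $\|\nabla\tilde\phi\|\le\varepsilon$.

Let $\tilde\delta$ be the corresponding uncertainty, and let $\tilde z$ be its response to the same $x_1$. Then $\tilde z=z$ up to $t_0$. The delayed outputs therefore agree up to $t_0+h$. On $[0,t_0+h]$, put

$$\tilde d=d+B_1^{-1}\big[A_{12}(z-\tilde z)+D_1(\delta(x_1,z)-\tilde\delta(x_1,\tilde z))\big].\tag{17}$$

With this fault, the same $x_1$ and $u$ satisfy the actuator equation.

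The difference $\tilde z-z$ solves a linear equation with forcing bounded by $(K^5+2)\|b\|R$. The terms containing $\|x_1\|$ cancel in (17). Thus $\|\tilde d-d\|\le c_3R$, for a constant that depends only on $h$, the plant and the choices of Section 5.1. This fixes $c_3$, and gives $\|\tilde d\|\le2c_3R\le\alpha$.

The record up to $t_0+h$ is unchanged, so the new solution is a closed-loop trajectory. Continue it with zero fault. By Lemma 5 and (16),

$$\|\tilde z(t_0+h)\|>K^{J+1}e^{ah/2}R\ge K^{J+1+h/T_0}R.$$

Within time $h$, it therefore makes more than $h/T_0$ successive first passages from $K^jR$ to $K^{j+1}R$ with $j\ge J$. One of them takes at most $T_0$. Since $K^5R\le K^jR/N$ and $2c_3R\le c_3K^jR$, it is a $K^jR$-crossing.

*Conclusion.* Iteration produces a crossing with $R>\alpha/(2c_3)$. Take $c=1/(2c_3)$. We may assume $r<c\alpha$, so this radius is reached after time zero.

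If $A_{12}=0$ and $D_1=0$, then (17) leaves the fault equal to zero, and the iteration continues with radii $R_n\to\infty$. Each step preserves $\phi$ on the ball of radius $R_n$, and preserves the trajectory until it first reaches that radius. These hitting times increase and are eventually positive. The functions and trajectories therefore patch together into one admissible uncertainty and one unbounded closed-loop trajectory. ∎

Theorems 1 and 2 determine the margin.

**Corollary 1.** *Under (A.1)–(A.6), the delay-independent margin over all causal controllers is*

$$\delta_*=\begin{cases}1/\|A_{21}^\dagger D_2\|,&\operatorname{im}D_2\subset\operatorname{im}A_{21},\\[2pt]0,&\text{otherwise.}\end{cases}$$

*Proof.* For $\bar\delta<\delta_*$, Theorem 1 gives uniform stability for every $h$. For $\bar\delta>\delta_*$, Theorem 2 excludes it for all large $h$. ∎

Assumption (A.6) cannot simply be removed. If $A_{22}$ is Hurwitz, sliding on $x_1=0$ tolerates a small uncertainty for every delay, whatever the value of $\delta_*$.

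## 6 Numerical Example

The example of [4] has $A_{21}=-3$, $A_{22}=1$ and $D_2=[0.4\ \ 0.4]$. Assumption (A.6) holds, and

$$\delta_*=\frac{3}{0.4\sqrt2}\approx5.30.$$

Take the sliding surface $S=[1\ \ {-5}]$ and the delay rate bound $0.1$ of that example, and let the Razumikhin constant tend to one. The condition in [4, Corollary 1] then becomes approximately $\bar\delta<4.41e^{-h}$.

| Delay bound $h$ | Bound stated in [4] | Bound from Theorem 1 |
|---|---|---|
| 0.5 | 2.68 | 5.30 |
| 2 | 0.60 | 5.30 |
| 5 | 0.03 | 5.30 |

The first bound is stated for time-varying uncertainties, while the second requires (A.5). The uncertainty $\delta(x)=x$ simulated in [4] satisfies (A.5), so Theorem 1 covers it for every delay bound. By Theorem 2, no larger constant is valid for all $h$.

To see the role of matching, consider the undamped oscillator

$$A_{22}=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad A_{21}=\begin{bmatrix}0\\1\end{bmatrix},\qquad D_2=\begin{bmatrix}\theta\\1\end{bmatrix}.$$

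Its margin is $1$ for $\theta=0$ and $0$ for every $\theta\ne0$. In the latter case, every positive uncertainty bound, however small, rules out uniform stabilization once the delay is long enough.

## 7 Conclusions

For time-invariant Lipschitz uncertainty reaching a non-decaying process mode, the delay-independent margin of (2) is given by the matrix inequality (1). Below it, a sliding mode controller rejects the actuator fault while the process is identified and steered, and the delay does not restrict the decay rate. Above it, the uncertainty slows exploration enough for prediction errors to outrun every causal controller at long delays.

The controller is meant to establish what is achievable, and its transients and sampling requirements can be very large. The delay $h_*$ is obtained by compactness and is not explicit. The boundary case $\bar\delta=\delta_*$, the exact margin at a fixed delay, and the exact margin when (A.6) fails are not determined here.
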